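# Covariate Selection without Pretreatment and Causal Sufficiency Assumptions: A Quadratic Local Rule and the Optimal Number of Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many conditional independence (CI) tests are needed to find a valid adjustment set for the effect of $X$ on $Y$ when confounders may be latent and covariates may be affected by the treatment. The local method of Liu et al. (2026) learns the structure around $X$ and then searches subsets of its Markov blanket. Both steps are exponential in blanket sizes.

We show that the search is unnecessary. From the same local structure, $(|\mathrm{MB}(X)|+1)^2$ tests suffice to certify that there is no effect, return a valid adjustment set, or prove that none exists. We then determine the cost of the whole problem on $n$ variables with at most $k$ parents each. It is $\Theta_k(n^{2k+2})$ tests for every $k\ge1$. If the blankets are known and have size at most $b$, it is $\Theta_k(nb^{2k+1})$ for every $k\ge2$. The lower bounds also hold for randomized algorithms.

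## 1. Introduction

Covariate adjustment is a standard way to estimate a causal effect from observational data. When the causal graph or its equivalence class is known, the valid adjustment sets are completely characterized (Perković et al., 2018). Usually it is not known. A laboratory value in a medical record, for example, may be a cause of the treatment, a consequence of it, or a symptom of an unrecorded condition. Its role must be inferred from CI tests.

One approach is to learn the whole equivalence class. With latent variables, FCI+ does this with $O(n^{2k+4})$ tests when every node has at most $k$ neighbors (Claassen et al., 2013). L-MARVEL is exponential in the size of a district together with its parents, and comes with a lower bound in that parameter (Akbari et al., 2021). Franquesa Monés et al. (2026) give upper and lower bounds under causal sufficiency.

A second approach targets one treatment–outcome pair. EHS (Entner et al., 2013) and its local version LSAS (Li et al., 2025a) are complete, but assume pretreatment covariates and enumerate subsets. LDP (Maasch et al., 2024) drops that assumption but is incomplete. LOAD (Schubert et al., 2026) is complete under causal sufficiency. With latent variables, Li et al. (2025b, 2026) learn local structure, and the first of these papers also decides locally whether $X$ can be an ancestor of $Y$.

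The closest work is LCS (Liu et al., 2026), which assumes neither pretreatment nor causal sufficiency. Its authors show that a valid set exists only if one exists inside $\mathrm{MB}(X)$. They give three rules for searching this blanket, state that the rules are sound and complete, and regard exponential search as the price of completeness. We show that this search can be removed. We also find that two of the rules fail as stated (Remark 1), so our proofs do not use them.

**Table 1.** Worst-case numbers of CI tests. Here $d=|\mathrm{MB}(X)|$, $b$ bounds all blanket sizes, and $k\ge2$ bounds the number of parents.

| Method | Without pretreatment | Structure step | Selection step |
|---|---|---|---|
| EHS | no | none | exponential in $n$ |
| LSAS | no | blanket discovery | exponential in blanket size |
| LCS | yes | exponential in $b$ | exponential in $d$ |
| **This paper** | yes | $O_k(n^2+nb^{2k+1})$ | $(d+1)^2$, with no bound on parents |

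Our contributions are as follows.

- We give a sound and complete selection step that uses at most $(d+1)^2$ tests, all among $X$, $Y$ and $\mathrm{MB}(X)$ (Theorem 3).
- We give a structure step whose exponent depends only on the number of parents. Degrees, districts and blankets may be arbitrarily large (Theorem 4).
- We prove a matching lower bound for covariate selection itself (Theorems 5 and 6). In particular, in the absence of selection bias, the exponent $2k+4$ of FCI+ drops to $2k+2$ under a weaker sparsity assumption, and under that assumption it is optimal.

## 2. Preliminaries

### 2.1 Graph Terminology and Notations

**MAG and PAG.** A simple graph with edges $\to$ and $\leftrightarrow$ is *ancestral* if it has no directed cycle and no node is an ancestor of one of its spouses. It is a *maximal ancestral graph* (MAG) if every nonadjacent pair is m-separated by some set. A *partial ancestral graph* (PAG) $\mathcal P$ represents a Markov equivalence class $[\mathcal P]$ of MAGs. Marks that vary within the class are drawn as circles, so its edges are $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. An asterisk stands for any mark. A *bucket* is a connected component of the graph formed by all nodes and the $\circ\!\!-\!\!\circ$ edges.

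**Relatives.** We write $\mathrm{Pa},\mathrm{Ch},\mathrm{Sp},\mathrm{An},\mathrm{De}$ for parents, children, spouses, ancestors and descendants. The *district* $\mathrm{Dis}(V)$ is the set of nodes reachable from $V$ by bidirected edges. The sets $\mathrm{An}(V)$, $\mathrm{De}(V)$ and $\mathrm{Dis}(V)$ contain $V$, and the word *proper* excludes it. For several nodes we take unions. A path of $\mathcal P$ is *possibly directed* if no arrowhead on it points back toward its start, and $\mathrm{PossDe}(X)$ is the set reachable from $X$ by such paths.

**Markov Blanket.** A *collider path* is a path whose interior nodes, if any, are all colliders. The blanket $\mathrm{MB}(V)$ consists of the nodes joined to $V$ by a collider path. Equivalently, these are the nodes dependent on $V$ given all the others. Put $\mathrm{MB}^+(V)=\mathrm{MB}(V)\cup\{V\}$. The blanket separates $V$ from every node outside $\mathrm{MB}^+(V)$. For $A\in\mathbf E$, let $\Delta$ be the district of $A$ in the subgraph induced by $\mathbf E$, and define
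$$\mathrm{mb}(A,\mathbf E)=(\Delta\cup\mathrm{Pa}(\Delta))\setminus\{A\},$$
where parents are taken in the whole graph.

**Definition 1 (Visible edge).** An edge $X\to C$ is *visible* if some node not adjacent to $C$ is joined to $X$ by a collider path that is into $X$ and whose interior nodes are all parents of $C$.

**Definition 2 (Valid adjustment set; Perković et al., 2018).** A set $\mathbf Z$ not containing $X$ or $Y$ is *valid* for $(X,Y)$ in $\mathcal P$ if the following hold.

1. *Amenability:* every possibly directed path from $X$ to $Y$ starts with a visible edge.
2. *Forbidden set:* $\mathbf Z$ contains no possible descendant of a node other than $X$ on such a path.
3. *Blocking:* $\mathbf Z$ blocks every definite status non-causal path from $X$ to $Y$.

These are exactly the sets for which $f(y\mid do(x))=\int f(y\mid x,\mathbf z)f(\mathbf z)\,d\mathbf z$ in every model represented by $\mathcal P$.

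### 2.2 Problem Definition

The data come from an acyclic causal model with $n$ observed variables $\mathbf O$, arbitrary latent variables and no selection bias. We assume the Markov and faithfulness conditions, so CI among observed variables coincides with m-separation in any member of $[\mathcal P]$. A *test* asks an oracle whether $A\perp\!\!\!\perp B\mid\mathbf Z$, for single variables $A$ and $B$.

Put $d=|\mathrm{MB}(X)|$, and let $b$ bound all blanket sizes. We call $k$ a *parent bound* if some MAG in $[\mathcal P]$ has at most $k$ parents at each node. The *local structure* $\mathcal P_X$ is the subgraph of $\mathcal P$ induced by $\mathrm{MB}^+(X)$. This is the graph that the first step of LCS supplies.

**Goal.** Decide which of the following cases holds, and return a valid set in Case 1.

- **Case 1.** $Y\in\mathrm{PossDe}(X)$ and a valid adjustment set exists.
- **Case 2.** $Y\notin\mathrm{PossDe}(X)$, so $X$ has no effect on $Y$.
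- **Case 3.** $Y\in\mathrm{PossDe}(X)$ and no subset of $\mathbf O$ is valid.

Case 3 does not exclude identification by formulas other than adjustment (Jaber et al., 2019).

## 3. Local Theory for Covariate Selection

We first reduce the three cases to a few ancestral relations in one MAG, and then learn those relations without a search. All proofs are in Appendix B.

### 3.1 Distinguishing the Three Cases

Fix an ordering of $\mathbf O$ with $X$ first. Construct $\mathcal M^*$ from $\mathcal P$ as follows.

1. Replace every $\circ\!\!\to$ by $\to$.
2. Order each bucket by lexicographic breadth-first search (LexBFS), breaking ties by the fixed ordering. Direct its edges from earlier to later nodes.

By Zhang (2008), $\mathcal M^*\in[\mathcal P]$. Throughout Section 3, relatives are taken in $\mathcal M^*$.

**Definition 3 (Core).** The *core* of $X$ is $\mathbf K=\mathrm{Dis}(\{X\}\cup\mathrm{Ch}(X))$. For any node $T$, put $\mathrm{anc}(T)=\mathrm{An}(T)\cap\mathbf K$.

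We have $\mathbf K\cup\mathrm{Pa}(\mathbf K)=\mathrm{MB}^+(X)$. The core, and the parents and spouses of its members, can be computed from $\mathcal P_X$ alone (Lemma 2).

**Theorem 1.** *Case 2 holds if and only if $X\notin\mathrm{anc}(Y)$. If $X\in\mathrm{anc}(Y)$, then Case 1 holds if and only if all of the following hold.*

- **(C1)** *No node $C$ with $X\circ\!\!-\!\!\circ\,C$ in $\mathcal P$ belongs to $\mathrm{anc}(Y)$.*
- **(C2)** *If $\mathcal P$ contains $X\circ\!\!\to C$ or an invisible edge $X\to C$, then the bucket of $C$ is disjoint from $\mathrm{anc}(Y)$.*
- **(C3)** *The district of $X$ in the subgraph induced by $\mathrm{anc}(Y)$ contains no proper descendant of $X$.*

*In that event, $\mathbf Z^*=\mathrm{mb}(X,\mathrm{anc}(Y))\subseteq\mathrm{MB}(X)$ is valid.*

The set $\mathbf Z^*$ is essentially the D-SEP set of Maathuis and Colombo (2015), who compute it from the whole PAG. The difficulty here is that $\mathcal P_X$ does not determine $\mathrm{anc}(Y)$.

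**Example 1.** Take the MAG with edges $I\to X\to C\to Y$ and $X\leftrightarrow A\leftrightarrow C$. Here $\mathrm{anc}(Y)=\{X,C\}$, and $\mathbf Z^*=\{I\}$ is valid. Adding $A\to Y$ leaves $\mathcal P_X$ unchanged. But now $A\in\mathrm{anc}(Y)$, condition (C3) fails, and no valid set exists.

**Remark 1.** Two rules of Liu et al. (2026) do not hold as stated.

- Their Theorem 2 accepts $\mathbf Z\subseteq\mathrm{MB}(X)\setminus\mathrm{PossDe}(X)$ if some $S\in\mathrm{MB}(X)\setminus\{Y\}$, not a child of $X$ in $\mathcal P$, is dependent on $Y$ given $\mathbf Z$ and independent of $Y$ given $\mathbf Z\cup\{X\}$. For $Y\to X\to S$, every mark of $\mathcal P$ is a circle. The rule accepts $\emptyset$, which is invalid.
- Their Theorem 3 adjusts for the parents and non-collider possible parents of $X$ when the effect is identifiable and no mark at $X$ is a circle. For $I\to X\to Y$, $J\to A\to Y$, $X\leftrightarrow A$, it selects $\{I\}$. This leaves $X\leftrightarrow A\to Y$ open, although $\{A\}$ is valid.

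### 3.2 Locally Learning Ancestral Relations

A directed path may leave $\mathrm{MB}^+(X)$ and return, so even the causal order of the core is not given by $\mathcal P_X$. One test per ordered pair recovers a suitable order. For $V\in\mathbf K$, define
$$\rho(V)=\#\{A\in\mathbf K\setminus\{V\}:\ V\notin\mathrm{Pa}(A)\text{ and }A\not\perp\!\!\!\perp V\mid\mathrm{Pa}(A)\}.$$
A single test in this count cannot tell whether $A$ or one of its spouses is an ancestor of $V$. Nevertheless, the count strictly increases from a core node to any of its proper descendants in the core. Once the core is ordered, each ancestral relation needs only one more test.

**Algorithm 1 (Local ancestors).** *Input:* $\mathcal P_X$ and $Y$.

1. Sort $\mathbf K$ as $A_1,\dots,A_m$ by nondecreasing $\rho$.
2. For $j=1,\dots,m$:
   - For each $P\in\mathrm{Pa}(A_j)\setminus\mathbf K$ not yet processed, set $\mathrm{anc}(P)\gets\mathrm{Scan}(P,j-1)$.
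   - Set $\mathrm{anc}(A_j)\gets\{A_j\}\cup\bigcup_{P\in\mathrm{Pa}(A_j)}\mathrm{anc}(P)$.
3. If $Y\notin\mathrm{MB}^+(X)$, set $\mathrm{anc}(Y)\gets\mathrm{Scan}(Y,m)$.

*Subroutine* $\mathrm{Scan}(T,j)$. Start with $\mathbf F=\emptyset$. For $i=j,j-1,\dots,1$, if $A_i\notin\mathbf F$ and
$$A_i\not\perp\!\!\!\perp T\mid\mathrm{mb}(A_i,\ \mathbf F\cup\{A_1,\dots,A_i\}),$$
add $\mathrm{anc}(A_i)$ to $\mathbf F$. Return $\mathbf F$.

**Theorem 2.** *Algorithm 1 computes $\mathrm{anc}(T)$ for every $T\in\mathrm{MB}^+(X)\cup\{Y\}$, testing only variables in that set. Lines 1 and 2 do not depend on $Y$ and use at most $d(d+1)$ tests. Line 3 uses at most $d+1$ tests.*

## 4. Practical Algorithm

The full procedure has two steps.

**Step 1.** Learn $\mathcal P_X$.

**Step 2.** Run Algorithm 1 and apply Theorem 1.

**Theorem 3 (Soundness and completeness of the selection step).** *Given $\mathcal P_X$, Step 2 reports the correct case and returns a valid adjustment set in Case 1. It runs in time polynomial in $d$ and uses at most $(d+1)^2$ tests, all within $\mathrm{MB}^+(X)\cup\{Y\}$. Each further outcome costs at most $d+1$ tests.*

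This theorem needs no sparsity assumption, and Step 1 may be any correct learner. We next give a learner that is optimal under a parent bound.

### 4.1 Learning the Structure

We start from an idea of Claassen et al. (2013): guess the parents of two nodes, then close the guess under the separating sets already found. In FCI+, each new separating set can force the guesses to be tested again. We make two changes. The closure is kept local. Also, a guess is retested only when its closure merges with that of another guess, which limits the cost to two tests per guess on average.

*Distance* is measured in the undirected graph joining each node to its blanket. We maintain a table of separating sets $\mathrm{Sep}(A,B)\subseteq\mathrm{MB}(A)$, indexed by ordered pairs. To *prune* a separating set is to delete single elements for as long as some deletion preserves separation.

**Definition 4 (Seed and closure).** For $B\in\mathrm{MB}(A)$, a *seed* of $(A,B)$ is a set $\mathbf T$ with
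$$\{A,B\}\subseteq\mathbf T\subseteq\mathrm{MB}(A)\cup\mathrm{MB}(B),\qquad|\mathbf T|\le2k+2.$$
The *closure* $\mathrm{cl}_A(\mathbf T)$ is the least $\mathbf S\supseteq\mathbf T$ that contains every stored $\mathrm{Sep}(V_1,V_2)$ with $V_1\in\mathbf S\cap\mathrm{MB}^+(A)$ and $V_2\in\mathbf S$.

**Algorithm 2 (Adjacencies).** *Input:* $\mathbf U\subseteq\mathbf O$ and a parent bound $k$.

1. Find the blankets of all nodes within distance 1 of $\mathbf U$.
2. For $A\in\mathbf U$ and $B$ at distance 2 or 3 from $A$, prune $\mathrm{MB}(A)$ and store the result as $\mathrm{Sep}(A,B)$.
3. In rounds $s=0,1,\dots$, process each pair $(A,B)$ with $A\in\mathbf U$, $B\in\mathrm{MB}(A)$ and no stored entry:
   - Give each seed $\mathbf T$ a *label*. In round 0 this is $\mathbf T$. Later it is $\mathrm{cl}_A(\mathbf T)$, computed from the table at the start of the round.
   - Group the seeds by label. A group is *new* if that set of seeds was not a group for $(A,B)$ in an earlier round.
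   - For each new group, with label $\mathbf S$, test $A\perp\!\!\!\perp B\mid(\mathbf S\cap\mathrm{MB}(A))\setminus\{B\}$. At the first independence, prune the set, store it as $\mathrm{Sep}(A,B)$, and move to the next pair.
4. Stop after the first round $s\ge1$ that stores nothing. Declare $A,B\in\mathbf U$ adjacent if $B\in\mathrm{MB}(A)$ and neither $\mathrm{Sep}(A,B)$ nor $\mathrm{Sep}(B,A)$ is stored.

**Theorem 4.** *If $\mathbf U$ contains every node within distance 2 of $V$, Algorithm 2 finds exactly the nodes adjacent to $V$. After line 1 it uses at most*
$$|\mathbf U|\left(2b(2b)^{2k}+b^2\min\{n,b^3\}\right)$$
*tests, each conditioning on a subset of one blanket. For fixed $k$, it runs in polynomial time.*

With $\mathbf U=\mathbf O$ we obtain the skeleton and a separating set for every nonadjacent pair, using $\mathrm{MB}(A)$ when $B\notin\mathrm{MB}(A)$. The orientation rules of Zhang (2008) then give $\mathcal P$, and hence $\mathcal P_X$, without further tests.

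### 4.2 Complexity of the Problem

Taking $\mathbf U=\mathbf O$ may look wasteful when $X$ has a small blanket. In the worst case it is not.

**Theorem 5 (Lower bound).** *Let $k,t\ge1$, $a\ge2$ and $w\ge0$. Consider instances with $n=t(a+w+1)+2$ variables, blankets of size at most $a+w+2$, parent bound $k$ and $|\mathrm{MB}(X)|=2$. Even if all blankets are supplied, every deterministic algorithm that decides whether a valid adjustment set exists needs*
$$N=t\binom a2\sum_{j=0}^{2k}\binom wj$$
*tests on some instance. A randomized algorithm with error probability at most $1/3$ needs $N/3$ tests in expectation.*

Combining the bounds gives the complexity of covariate selection.

**Theorem 6 (Optimal number of tests).** *The worst-case number of tests needed for the problem of Section 2.2, given a parent bound $k$, is as follows.*

1. *For fixed $k\ge1$ and unrestricted blankets, it is $\Theta_k(n^{2k+2})$.*
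2. *For fixed $k\ge2$ and known blankets of size at most $b$, where $4k+4\le b<n$, it is $\Theta_k(nb^{2k+1})$. Finding the blankets costs at most $\binom n2$ more tests.*

*The same bounds hold for learning $\mathcal P$.*

**Remark 2.** The parent bound must be known in advance. Without it, Theorem 5 with $a=2$ and $w=b-4$ forces $t\,2^{b-4}$ tests, and the proof does so on a graph with at most one parent per node. Thus an exponential cost is unavoidable in general, as Liu et al. (2026) expected. By Theorem 3, it belongs entirely to the structure step.

## 5. Conclusion

Once the local structure around the treatment is known, complete covariate selection takes quadratically many local tests. Without that structure, the optimal number of tests is polynomial for each fixed parent bound, and we have determined the exponent. The results concern an exact CI oracle, and we make no claim about finite-sample accuracy. The exact dependence on $b$ when $k=1$ is left open, as are extensions to selection bias and multiple treatments.

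## Appendix A. More Details on Preliminaries

### A.1 Cited results

A *walk* may repeat nodes. The terms collider and non-collider refer to its interior occurrences. Every node of a walk is an ancestor of an endpoint or of a collider. A walk is *open* given $\mathbf Z$ if its colliders lie in $\mathbf Z$ and its non-colliders do not.

- **(F1)** In an ancestral graph, $\mathbf Z$ separates $A$ and $B$ if and only if no walk between them is open given $\mathbf Z$ (Koster, 2002).
- **(F2)** Equivalently, $\mathbf Z$ separates them in the *augmented graph*. This is the undirected graph on $\mathrm{An}(\{A,B\}\cup\mathbf Z)$ that joins two nodes whenever a collider path within that set connects them (Richardson and Spirtes, 2002, Theorem 3.18).
- **(F3)** In a PAG, $A*\!\!\to B\circ\!\!-\!\!*\,C$ implies $A*\!\!\to C$ (Zhang, 2008, Lemma A.1).
- **(F4)** Buckets are chordal. Replacing $\circ\!\!\to$ by $\to$ and orienting each bucket acyclically without unshielded colliders gives a member of $[\mathcal P]$ (Zhang, 2008, Lemma 4.1 and Theorem 2).
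- **(F5)** In a LexBFS order of a connected chordal graph, the earlier neighbors of each node form a clique, which is nonempty except at the first node (Rose et al., 1976).
- **(F6)** Suppose $\mathcal P$ is amenable and $\mathbf Z$ satisfies the forbidden set condition. For any $\mathcal M\in[\mathcal P]$, the blocking condition holds in $\mathcal P$ if and only if it holds in $\mathcal M$ (Perković et al., 2018, Lemma 10).

### A.2 Auxiliary lemmas

The first lemma collects standard consequences of these results.

**Lemma 1.** *The following hold in an ancestral graph.*

*(a) Suppose $\mathbf W=\mathrm{An}(\mathbf W)$ and $A\in\mathbf W$ has no child in $\mathbf W$. Then $\mathrm{mb}(A,\mathbf W)$ separates $A$ from each remaining node of $\mathbf W$. In particular, $\mathrm{Pa}(A)$ separates $A$ from each of its other proper ancestors.*

*(b) Suppose a walk between distinct $A,B\notin\mathbf Z$ has its colliders in $\mathrm{An}(A,B)$ and its non-colliders outside $\mathbf Z$. Then $\mathbf Z$ does not separate $A$ and $B$.*

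*(c) A pruned separating set of $A$ and $B$ lies in $\mathrm{An}(A,B)$.*

*Proof.* (a) The augmented graph lies within $\mathbf W$, and all neighbors of $A$ in it belong to $\mathrm{mb}(A,\mathbf W)$. For the last claim, take $\mathbf W=\mathrm{An}(A)$, which contains no spouse of $A$.

(b) The walk lies in $\mathrm{An}(A,B)$. List its endpoints and non-colliders in order. Consecutive entries are equal or joined by a collider walk, which shortens to a collider path. So they connect $A$ to $B$ in the augmented graph while avoiding $\mathbf Z$.

(c) Otherwise the set $\mathbf Z$ contains some $W\notin\mathrm{An}(A,B)$ with no proper descendant in $\mathbf Z$. A walk open given $\mathbf Z\setminus\{W\}$ avoids $W$, so it is also open given $\mathbf Z$. Hence $W$ could have been deleted. ∎

**Lemma 2.** *With relatives taken in $\mathcal M^*$, the following hold.*

*(a) If $A*\!\!\to B$ in $\mathcal P$, then $A$ lies outside the bucket of $B$. Moreover, $A$ is either a parent of every node in that bucket or a spouse of every node in it.*

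*(b) There is a possibly directed path from $V$ to $T$ in $\mathcal P$ if and only if the bucket of $V$ meets $\mathrm{An}(T)$. In particular, $\mathrm{PossDe}(X)=\mathrm{De}(X)$.*

*(c) The graph $\mathcal P_X$ determines $\mathbf K$ and the parents and spouses of its members.*

*Proof.* By (F4) and (F5), $\mathcal M^*\in[\mathcal P]$, and $X$ reaches every node of its bucket by a directed path inside the bucket.

(a) By (F3), the arrowhead from $A$ propagates along every $\circ\!\!-\!\!\circ$ path starting at $B$. Such a path cannot reach $A$, since its last edge would receive an arrowhead.

Now suppose $A\leftrightarrow B\circ\!\!-\!\!\circ\,B'$, and consider the mark at $A$ on $A*\!\!\to B'$. A circle would give $B*\!\!\to B'$ by (F3). A tail would make $A$ an ancestor of its spouse $B$ in a member of $[\mathcal P]$ with $B'\to B$. So $A\leftrightarrow B'$. Thus either all the edges from $A$ to the bucket are bidirected or none is.

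(b) Work backward along a possibly directed path. Each edge either stays in one bucket or, by (a), starts at a parent of the whole next bucket. So every bucket visited meets $\mathrm{An}(T)$. Conversely, a $\circ\!\!-\!\!\circ$ path followed by a directed path of $\mathcal M^*$ shortens to a possibly directed path. The last claim holds because $X$ is an ancestor of its whole bucket.

(c) Every edge into a node of $\mathbf K$ lies within $\mathrm{MB}^+(X)$, so only the orientation of $\circ\!\!-\!\!\circ$ edges needs attention.

Each member of $\mathbf K$ is $X$, a child of $X$, or a spouse of another member. By (a), a bucket that meets $\mathbf K$ is therefore contained in $\mathbf K$, with one possible exception. The bucket of $X$ may meet $\mathbf K$ only in $X$ and its $\circ\!\!-\!\!\circ$ neighbors. LexBFS lists these nodes first, in an order that depends only on the edges among them.

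Hence applying the construction of $\mathcal M^*$ to $\mathcal P_X$ gives the same core and the same edges into it. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

The claim about Case 2 is Lemma 2(b). Assume from now on that $X\in\mathrm{An}(Y)$. The nodes and buckets named in (C1) and (C2) lie in $\mathrm{Ch}(X)\subseteq\mathbf K$, and $\mathrm{Dis}(X)\subseteq\mathbf K$. We may therefore replace $\mathrm{anc}(Y)$ by $\mathrm{An}(Y)$ throughout.

*Step 1: Amenability is equivalent to (C1) and (C2).*

If (C1) fails at $C$, a directed path $X\to C\to\cdots\to Y$ of $\mathcal M^*$ violates amenability in $\mathcal P$. Conversely, suppose a possibly directed path from $X$ to $Y$ starts with $\circ\!\!-\!\!\circ$. Let $V\ne X$ be its last node in the bucket of $X$. By Lemma 2, either $V=Y$ or $V$ is a parent of a whole bucket that meets $\mathrm{An}(Y)$. Thus $V\in\mathrm{An}(Y)$. The second node of a directed path from $X$ to $V$ inside the bucket then violates (C1).

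Next let $C$ be as in (C2). Its bucket consists of children of $X$ and so does not meet $\mathrm{An}(X)$. By Lemma 2(b), no possibly directed path from $C$ visits $X$. So the edge from $X$ to $C$ starts a possibly directed path to $Y$ exactly when the bucket of $C$ meets $\mathrm{An}(Y)$. This covers every first edge that could violate amenability.

For the remaining steps, assume amenability. Let $\Delta$ be the district of $X$ in the subgraph induced by $\mathrm{An}(Y)$.

*Step 2: If (C3) holds, $\mathbf Z^*$ is valid.*

By (C3), $\mathbf Z^*$ is disjoint from $\mathrm{De}(X)=\mathrm{PossDe}(X)$. It therefore omits $Y$ and satisfies the forbidden set condition. Suppose a non-causal path from $X$ to $Y$ is m-connecting in $\mathcal M^*$ given $\mathbf Z^*$.

If the path starts out of $X$, its first collider is a descendant of $X$. That collider has no descendant in $\mathbf Z^*$, a contradiction.

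If the path starts into $X$, note that it lies in $\mathrm{An}(Y)$. Let $Q$ be its first non-collider, or $Y$ if there is none. All nodes before $Q$ lie in $\Delta$, and $Q$ is a parent or spouse of the last of them. So $Q\in\mathbf Z^*$, again a contradiction. Validity follows from (F6).

*Step 3: If (C3) fails, no set is valid.*

Let $V\in\Delta$ be a proper descendant of $X$, and suppose $\mathbf Z$ is valid. Consider a walk
$$X\leftrightarrow\cdots\leftrightarrow V\to\cdots\to Y$$
whose bidirected part lies in $\Delta$. Its non-colliders lie on a directed path from $X$ to $Y$, so they are outside $\mathbf Z$.

Delete all edges out of $X$. The walk survives, and each of its colliders is still an ancestor of $X$ or $Y$. By Lemma 1(b), the resulting graph has an m-connecting path between $X$ and $Y$ given $\mathbf Z$. This path is into $X$ and is also m-connecting in $\mathcal M^*$, contradicting (F6). ∎

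### B.2 Proof of Theorem 2

*Step 1: Line 1 places ancestors before descendants.*

For $V\notin\{A\}\cup\mathrm{Pa}(A)$, we claim that
$$A\not\perp\!\!\!\perp V\mid\mathrm{Pa}(A)\iff\mathrm{An}(V)\cap(\{A\}\cup\mathrm{Sp}(A))\ne\emptyset.\tag{1}$$
If the intersection is empty, $A$ has neither a child nor a spouse in $\mathrm{An}(A,V)$, and Lemma 1(a) gives independence. Otherwise there is a path $A\to\cdots\to V$ or $A\leftrightarrow S\to\cdots\to V$. It has no collider. It also contains no parent of $A$, because the graph is ancestral. This proves (1).

The intersection is empty when $V\in\mathrm{Pa}(A)$ and nonempty when $V=A$. So $\rho(V)+1$ counts all $A\in\mathbf K$ for which it is nonempty.

Let $V'\in\mathbf K$ be a proper ancestor of $V$. Every node counted for $V'$ is counted for $V$. The node $V$ is counted for $V$ but not for $V'$, since neither $V$ nor a spouse of $V$ can be an ancestor of $V'$. Hence $\rho(V')<\rho(V)$.

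*Step 2: Scan is correct.*

Assume that $\mathrm{anc}(A_i)$ is known for $i\le j$, and that
$$T\notin\mathbf K\cup\mathrm{Pa}(A_1,\dots,A_j),\qquad\mathrm{anc}(T)\subseteq\{A_1,\dots,A_j\}.\tag{2}$$
We show that, on reaching index $i$, the set $\mathbf F$ is the union of $\mathrm{anc}(A_l)$ over those $l>i$ with $A_l\in\mathrm{An}(T)$. This holds at $i=j$.

If $A_i\in\mathbf F$, then $\mathrm{anc}(A_i)\subseteq\mathbf F$ and no update is needed. Otherwise put
$$\mathbf E=\mathbf F\cup\{A_1,\dots,A_i\},\qquad\mathbf Z=\mathrm{mb}(A_i,\mathbf E).$$
By Step 1, $\mathrm{An}(\mathbf E)\cap\mathbf K=\mathbf E\subseteq\{A_1,\dots,A_j\}$. By (2), $T\notin\mathbf Z$. The node $A_i$ has no proper descendant in $\mathbf E$, and hence none in $\mathrm{An}(\mathbf E)\supseteq\mathbf Z$. There are two possibilities.

- If $A_i\in\mathrm{An}(T)$, a directed path from $A_i$ to $T$ avoids $\mathbf Z$. The test reports dependence.
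- If $A_i\notin\mathrm{An}(T)$, then $A_i$ has no child in $\mathbf W=\mathrm{An}(\mathbf E\cup\{T\})$. The invariant gives $\mathbf W\cap\mathbf K=\mathbf E$. As $\mathbf K$ is a union of districts, $\mathrm{mb}(A_i,\mathbf W)=\mathbf Z$. By Lemma 1(a), the test reports independence.

The invariant is preserved, so Scan returns $\mathrm{anc}(T)$.

*Step 3: The calls and their cost.*

A node $P$ first processed at index $j$ is not a parent of $A_1,\dots,A_{j-1}$, and its ancestors are proper ancestors of $A_j$. So (2) holds for $\mathrm{Scan}(P,j-1)$. It also holds in line 3. Correctness follows by induction on $j$.

Line 1 uses at most $m(m-1)$ tests. Line 2 makes $d+1-m$ calls with at most $m-1$ tests each. Together this is at most $(d+1)(m-1)\le d(d+1)$. Line 3 uses at most $m\le d+1$ tests. Every conditioning set lies in $\mathbf K\cup\mathrm{Pa}(\mathbf K)$. ∎

### B.3 Proof of Theorem 3

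A path witnessing visibility of an edge out of $X$ is a collider path, so it lies in $\mathrm{MB}^+(X)$. Visibility can therefore be decided by graph search in $\mathcal P_X$. The buckets in (C2) also lie in $\mathcal P_X$. A core node $V$ descends from $X$ exactly when $X\in\mathrm{anc}(V)$. Hence Lemma 2(c) and Theorem 2 supply everything needed to apply Theorem 1, with no further tests. ∎

### B.4 Proof of Theorem 4

Fix a MAG in $[\mathcal P]$ with at most $k$ parents per node, and take relatives in it. The next lemma is a local strengthening of Lemma 7 of Claassen et al. (2013). It needs separating sets only for pairs that meet one district, and it yields a separating set inside one blanket.

**Lemma 3.** *Let $A,B$ be nonadjacent, with neither an ancestor of the other, and let*
$$\{A,B\}\cup\mathrm{Pa}(A,B)\subseteq\mathbf S\subseteq\mathrm{An}(A,B).$$
*Suppose that a subset of $\mathbf S$ separates each nonadjacent pair $V_1\in\mathbf S\cap\mathrm{Dis}(A)$, $V_2\in\mathbf S$ with $V_1\notin\mathrm{An}(V_2)$ and $\{V_1,V_2\}\ne\{A,B\}$. Then $\mathbf Z=(\mathbf S\cap\mathrm{MB}(A))\setminus\{B\}$ separates $A$ and $B$.*

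*Proof.* Neither $A$ nor $B$ has a proper descendant in $\mathrm{An}(A,B)$. Suppose a walk from $A$ to $B$ is open given $\mathbf Z$. It lies in $\mathrm{An}(A,B)$. Keep the part from its last visit to $A$ up to its next visit to a node $Q\in\mathbf S\setminus\mathbf Z$. Then
$$Q=B\quad\text{or}\quad Q\notin\mathrm{MB}^+(A).\tag{3}$$

Call a walk between nodes of $\mathbf S$ a *link* if its non-colliders lie outside $\mathbf S$ and each collider is an ancestor of one of its ends. A *chain* is a sequence of links joining $A=S_0,S_1,\dots,S_r=Q$, such that each junction $S_1,\dots,S_{r-1}$ lies in $\mathbf Z$ and both adjoining links are into it. A chain is *admissible* unless $r=1$ and $Q=B$.

Cutting the retained walk at its colliders gives a chain. If this chain were not admissible, it would be a collider-free walk from $A$ to $B$ with at least two edges and with interior outside $\mathbf S$. The node next to each end would be neither its child nor its parent. Both end edges would then be bidirected, which forces a collider between them. So an admissible chain exists.

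Choose an admissible chain with least $r$. Its nodes $S_i$ are distinct, since a loop between equal junctions could be removed.

We claim that no junction $S_i$ is an ancestor of $S_{i-1}$ or $S_{i+1}$. Otherwise its two links combine into one link. The shorter chain must be inadmissible, so $r=2$, $Q=B$, and $S_1\in\mathrm{An}(C)$ for some $C\in\{A,B\}$. The link between $S_1$ and $C$ then lies in $\mathrm{An}(C)$. The node next to its end $C$ is thus a parent of $C$, so it belongs to $\mathbf S$ and has a tail on that edge. It cannot be interior, because non-colliders lie outside $\mathbf S$. It cannot be the end $S_1$, because the link is into $S_1$. This proves the claim.

Now suppose $i<r$ and $S_i\in\mathrm{Dis}(A)$, as is true for $i=0$. We have $S_i\notin\mathrm{An}(S_{i+1})$ and $\{S_i,S_{i+1}\}\ne\{A,B\}$. By Lemma 1(b), no subset of $\mathbf S$ separates this pair. By hypothesis, the two nodes are therefore adjacent, and the edge has an arrowhead at $S_i$. If $i+1<r$, the claim gives an arrowhead at $S_{i+1}$ too, so $S_{i+1}\in\mathrm{Dis}(A)$.

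By induction, $S_0,\dots,S_r$ is a collider path in $\mathrm{An}(A,B)$. So $Q\in\mathrm{MB}(A)$, and (3) gives $Q=B$. By Lemma 1(b), no set separates $A$ and $B$. This contradicts maximality. ∎

We now prove the theorem. By Lemma 1(c), every stored $\mathrm{Sep}(V_1,V_2)$ lies in $\mathrm{An}(V_1,V_2)$. Every label for $(A,B)$ lies within distance 2 of $A$.

*Step 1: The number of tests.*

A pair has at most $\sum_{j\le2k}\binom{2b-2}{j}\le(2b)^{2k}$ seeds. The table only grows, so the label of a seed in the next round is the closure of its present label. Hence labels only grow and groups only merge. Starting from $\sigma$ singletons, merging produces fewer than $2\sigma$ distinct groups in total. There are at most $|\mathbf U|b$ pairs, which gives the first term of the bound.

For each $A\in\mathbf U$, entries are stored only for nodes within distance 3. There are at most $\min\{n,b^3\}$ such nodes. Pruning one set takes at most $b+(b-1)+\dots+1\le b^2$ tests. This gives the second term. There are at most $|\mathbf U|b+2$ rounds, so the running time is polynomial for fixed $k$.

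*Step 2: Ancestors are separated by the end of round 0.*

Let $C\in\mathbf U$, and let $L$ be a proper ancestor of $C$ that is not a parent and is within distance 3 of $C$. Then $\mathrm{Sep}(C,L)$ is stored by the end of round 0. Indeed, either line 2 applies, or the seed $\{C,L\}\cup\mathrm{Pa}(C)$ succeeds by Lemma 1(a).

It follows that, in rounds $s\ge1$,
$$C\in\mathrm{MB}^+(A)\ \Longrightarrow\ \mathrm{cl}_A(\{C,L\})\text{ contains a parent of }C.\tag{4}$$
To see this, fix a directed path from $L$ to $C$. The set $\mathrm{Sep}(C,L)\subseteq\mathrm{MB}(C)$ contains an interior node $L'$ of the path. If $L'$ is not a parent of $C$, repeat with $L'$ and the rest of the path.

*Step 3: No necessary test is skipped.*

Let $A,B\in\mathbf U$ with $B\in\mathrm{MB}(A)$, and suppose neither is an ancestor of the other. Suppose also that $\mathrm{Sep}(A,B)$ is never stored. Let $\mathbf S_s\subseteq\mathrm{An}(A,B)$ be the label in round $s$ of the seed
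$$\mathbf T^*=\{A,B\}\cup\mathrm{Pa}(A,B),$$
and put $\mathbf Z_s=(\mathbf S_s\cap\mathrm{MB}(A))\setminus\{B\}$. We claim that every $\mathbf Z_s$ is tested for $(A,B)$.

This holds for $s=0$, so it suffices to treat a round with $\mathbf Z_s\ne\mathbf Z_{s-1}$. Pick $L\in\mathbf Z_s\setminus\mathbf Z_{s-1}$. Since $L\notin\mathbf T^*$, it is a proper ancestor, but not a parent, of some $C\in\{A,B\}$. It lies within distance 2 of $C$. By (4), $\mathrm{cl}_A(\{C,L\})$ contains a parent $P$ of $C$, and $P\notin\{A,B\}$. Thus
$$\mathbf T'=(\mathbf T^*\setminus\{P\})\cup\{L\}$$
is a seed.

In round $s$, each of $\mathbf T'$ and $\mathbf T^*$ lies in the closure of the other, so they share a group. They shared no earlier group, because $L\notin\mathbf S_{s-1}$. The group is therefore new, and $\mathbf Z_s$ is tested.

*Step 4: All required separating sets are found.*

Call $(A,B)$ *required* if the nodes are nonadjacent, $A\in\mathrm{Dis}(V)$, $B\in\mathrm{MB}(A)$ and $A\notin\mathrm{An}(B)$. Both nodes then belong to $\mathbf U$. Suppose some required pair has no entry at termination, and choose one with $|\mathrm{An}(A,B)|$ least. By Step 2, $B\notin\mathrm{An}(A)$. Let $\mathbf S$ be the label of $\mathbf T^*$ in the final round.

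Take any pair $(V_1,V_2)$ as in the hypothesis of Lemma 3. Then $V_1\in\mathrm{Dis}(V)\subseteq\mathbf U$, and the two nodes are within distance 3 of each other.

- If $V_2\notin\mathrm{MB}(V_1)$, line 2 stored an entry for the pair.
- Otherwise the pair is required. It omits $A$ or $B$, and the omitted node has no proper descendant in $\mathrm{An}(A,B)$. So $\mathrm{An}(V_1,V_2)\subsetneq\mathrm{An}(A,B)$, and the pair has an entry by minimality.

The final round stored nothing, so this entry was available when $\mathbf S$ was computed. As $V_1\in\mathrm{MB}^+(A)$, it is contained in $\mathbf S$. By Lemma 3, $(\mathbf S\cap\mathrm{MB}(A))\setminus\{B\}$ separates $A$ and $B$. By Step 3 this set was tested, a contradiction.

Finally, let $B\in\mathrm{MB}(V)$ be nonadjacent to $V$. If $V\in\mathrm{An}(B)$, Step 2 supplies $\mathrm{Sep}(B,V)$. Otherwise $(V,B)$ is required and has an entry. Adjacent pairs never receive an entry, so the reported adjacencies of $V$ are correct. ∎

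### B.5 Proof of Theorem 5

As in earlier lower bounds for structure learning (Akbari et al., 2021; Franquesa Monés et al., 2026), we hide one missing edge. Here its separating set is split between the parents of both endpoints, and its absence decides whether a distant effect can be adjusted for.

Every MAG arises from a DAG with latent variables that admits a faithful distribution, so it suffices to construct MAGs.

*Step 1: The graphs.*

Take a path $X_1,\dots,X_t,X_{t+1}=X,X_{t+2}=Y$, called the *spine*. For each $g\le t$, add a set $\mathbf A_g$ of $a$ nodes and a set $\mathbf W_g$ of $w$ nodes. The *base graph* $\mathcal M_h$, for $1\le h\le t+2$, has the following edges.

- The spine is directed away from $X_h$.
- All pairs within $\mathbf A_g$, and all pairs between $\mathbf A_g$ and $\mathbf W_g$, are joined by $\leftrightarrow$.
- For $A\in\mathbf A_g$, we have $X_g\to A$ if $g\ne h$, and $X_g\leftrightarrow A$ if $g=h$.

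A *variant* is indexed by $g\le t$, a pair $\{A,B\}\subseteq\mathbf A_g$, and a set $\mathbf C\subseteq\mathbf W_g$ with $|\mathbf C|\le2k$. Fix a split of $\mathbf C$ into parts $\mathbf C_A,\mathbf C_B$ of size at most $k$. Starting from $\mathcal M_g$, delete $A\leftrightarrow B$. Replace $C\leftrightarrow A$ by $C\to A$ for $C\in\mathbf C_A$, and do likewise for $B$. There are $N$ variants.

All these graphs are ancestral and have at most $k$ parents per node. Every edge at a node of any $\mathbf A_g$ has an arrowhead there.

*Step 2: Only the pair $\{A,B\}$ can reveal a variant.*

Two nodes of one $\mathbf A_g$ are adjacent unless they form the deleted pair. Now consider an m-connecting path whose endpoints are not in the same $\mathbf A_g$.

Suppose it contains at least two nodes of some $\mathbf A_g$, and let $A'$ and $A''$ be the first and last. After reversing the path if necessary, $A''$ has a successor $U\in\mathbf W_g\cup\{X_g\}$. Replace the segment from $A'$ to $U$ by the edge between them. The node $A'$ remains an endpoint or a collider. If $U\in\mathbf W_g$, it is an endpoint. If $U=X_g$, its mark is unchanged. So the path is still m-connecting.

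It therefore suffices to consider *reduced* paths, which contain at most one node of each $\mathbf A_g$. These are the same in all our graphs. Each interior node of a reduced path is either a childless collider in some $\mathbf A_g$ or a non-collider on the spine. Whether the path is m-connecting given a set thus does not depend on the graph.

Hence the base graphs are Markov equivalent, and a variant agrees with them on every test except those about its pair $\{A,B\}$. Also, every other nonadjacent pair is separated by the spine nodes outside that pair.

*Step 3: One test reveals at most one variant.*

In a variant, the paths $A,W,B$ with $W\in\mathbf W_g$ show that any set $\mathbf Z$ separating $A$ and $B$ satisfies $\mathbf Z\cap\mathbf W_g=\mathbf C$. So a test distinguishes at most one variant from the base graphs.

The set $\mathbf C$ does separate $A$ and $B$. A path through another node of $\mathbf A_g$ is blocked at that node. Each remaining path has one interior node, which is either a non-collider in $\mathbf C$ or a collider with no descendant in $\mathbf C$. So all the graphs are MAGs.

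The collider $A\leftrightarrow X_g\leftrightarrow B$ keeps $A$ and $B$ dependent given all other nodes. Hence all the graphs have the same blankets. The blanket of $X_g$ consists of $\mathbf A_g\cup\mathbf W_g$ and its spine neighbors. The blanket of a node in $\mathbf A_g\cup\mathbf W_g$ lies in $\mathbf A_g\cup\mathbf W_g\cup\{X_g\}$. Thus blankets have size at most $a+w+2$, and $\mathrm{MB}(X)=\{X_t,Y\}$.

*Step 4: The answers differ.*

The base class contains $X\to Y$ in $\mathcal M_1$ and $Y\to X$ in $\mathcal M_{t+2}$. Its PAG has $X\circ\!\!-\!\!\circ\,Y$, so no valid set exists.

In a variant, $A\leftrightarrow X_g\leftrightarrow B$ is an unshielded collider. Every consecutive triple of $A,X_g,X_{g+1},\dots,Y$ is an unshielded non-collider. So all equivalent MAGs contain $X_g\to\cdots\to X\to Y$. The edge $X\to Y$ is visible, with witness $X_t$, and it is the only path between $X$ and $Y$. Hence $\emptyset$ is valid.

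A correct deterministic algorithm, run on a base graph, must therefore make a distinguishing test for each of the $N$ variants. For a randomized algorithm, use the same random bits on the base graph and on a variant. The runs agree until a distinguishing test is made, so such a test must occur with probability at least $1/3$. Summing over the variants gives $N/3$. ∎

### B.6 Proof of Theorem 6

One test per pair, conditioning on all other variables, finds every blanket. Apply Theorem 4 with $\mathbf U=\mathbf O$, orient the skeleton, and apply Theorem 3. The number of further tests is
$$O_k\!\left(nb^{2k+1}+nb^2\min\{n,b^3\}\right).$$
For $k\ge2$ this is $O_k(nb^{2k+1})$. For $k\ge1$ it is $O_k(n^{2k+2})$, since $b<n$.

For the lower bounds, apply Theorem 5 with
$$a=\left\lceil\frac{b-2}{2}\right\rceil,\qquad w=\left\lfloor\frac{b-2}{2}\right\rfloor,\qquad t=\left\lfloor\frac{n-2}{b-1}\right\rfloor,$$
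adding isolated nodes to reach $n$ variables. If $4k+4\le b<n$, then $w\ge2k$ and $t=\Omega(n/b)$, so $N=\Omega_k(nb^{2k+1})$. Taking $b=n-1$ gives $\Omega_k(n^{2k+2})$.

The upper bound learns $\mathcal P$, and $\mathcal P$ determines whether a valid set exists. So both bounds also apply to learning $\mathcal P$. ∎
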